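\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{A universal Riccati strategy for linear control problems\\ under symmetric state and control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with Riccati feedback laws for linear systems with $n$ states and continuous time dependent coefficients, when the controls and finitely many tracking errors are confined to Euclidean balls. In the two-player game representation of such problems an opponent selects quadratic weights, and the optimal selection depends on the data. We show that one selection serves all data. Given $c>2n+1$ and an initial time, there are weights whose Riccati law has a peak at most $c$ times the least possible one, for every initial state, reference, and known forcing term. The factor is independent of the dynamics, the number of constraints, and the horizon. The horizon may be infinite if every state admits a bounded output. No linear law can guarantee a factor below $n$. In discrete time it follows that, once the weights are known, a feasible problem with $N$ constraints is solved to accuracy $\varepsilon$ by one Riccati recursion and $O(n^2\varepsilon^{-2}\log N)$ linear sweeps. The weights come from a fixed point theorem. In discrete time, a greedy rule finds weights with factor $O(\sqrt n\log^{3/2}N)$ in polynomially many operations.
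\end{abstract}

\section{Introduction}

In the absence of constraints, one Riccati equation solves a linear quadratic problem for all initial states and all references at once (\cite{AM}). Pointwise constraints destroy this structure. The optimal feedback becomes nonlinear, and even feasibility is usually obtained only under inward pointing conditions (\cite{BD,Soner}).

We study the following problem, on a horizon $T\in(0,\infty]$:
\begin{equation}\label{cost}
\text{minimize } J(y)\doteq\int_t^T\sum_{l}K_l(s)|y_l(s)|^2\,ds\qquad\text{subject to } |y_l(s)|\le 1\ \text{ for all $l$ and a.e. } s,
\end{equation}
where $l$ runs over two disjoint finite sets $\mathcal I$ and $\mathcal J$, and
\begin{equation}\label{system}
\begin{cases}
\xi'(s)=A(s)\xi(s)+\sum_{i\in\mathcal I}B_i(s)u_i(s)+d(s),\qquad \xi(t)=x\in\R^n,\\
y_i=u_i\quad (i\in\mathcal I),\qquad y_j=C_j\xi-r_j\quad (j\in\mathcal J).
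\end{cases}
\end{equation}
The forcing term $d$ and the references $r_j$ are known in advance, and we call $D=(x,d,r)$ the \emph{datum}. The blocks $y_l$ may have any dimension. Thus the control may be confined to a box or a ball, and the state to a symmetric polytope or an ellipsoid with a moving centre. The constraints can be absorbed into a Lagrangian which is a marginal function,
\begin{equation}\label{marginal}
\sup_{\alpha\ge0}\ \sum_l\big\{(K_l(s)+\alpha_l)|y_l|^2-\alpha_l\big\}.
\end{equation}
This turns the problem into a game, in which the best reply to a strategy $\alpha(\cdot)$ of the maximizing player is given by a Riccati equation.

Game representations of this kind were developed by Dower, McEneaney, and Cantoni \cite{DMC} for barrier functions on finite horizons. Basco and Dower \cite{BD} carried them to the infinite horizon, for compact constraint sets and for dynamics that a diffeomorphism makes linear. Their feedback law rests on the assumption that the Riccati closed loop points inward on the boundary of the constraint set at all times. In both works the optimal strategy depends on the datum, as do the weights in Lawson's method for uniform approximation (\cite{Lawson}). Each new datum therefore calls for a new strategy and a new Riccati equation. It is natural to ask how much is lost if the strategy is fixed once and for all.

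Bounds that do not depend on the data are known in a few situations. Every $k$-dimensional space of functions has a weight for which the least squares projection has uniform norm at most $\sqrt k$ (a consequence of \cite{KW}). For trajectories, however, $k$ grows with the horizon, and it is infinite in continuous time. For time invariant systems, Boyd and Doyle \cite{BoydDoyle} bounded the peak gain by $2n+1$ times the energy gain; see also \cite{GCP}. For the free motion of such systems, the loss incurred by quadratic Lyapunov bounds is studied in \cite{Abate,Similarity}. Shadrin \cite{Shadrin} proved that least squares projections onto splines of a given order are bounded independently of the knots. On graphs, the localization of electrical flows (\cite{SRS}) yields good oblivious routings that are averages of many weighted least squares solutions (\cite{Goranci}).

Our main result (Theorem \ref{main}) is that a single strategy suffices, up to a factor which depends on $n$ alone. For any $c>2n+1$ there is a strategy whose Riccati law satisfies
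\[
\norm{y}_\infty\le c\,\norm{y^*}_\infty
\]
for every datum at time $0$ and every competing output $y^*$ of that datum. If $c>(2n+1)^2$, one strategy serves all initial times as well. The coefficients need only be continuous, and no inward pointing or controllability condition is imposed. When $T=\infty$ we require, as in \cite{BD}, that $K$ be integrable, and also that every state admit a bounded output. The strategy acts on the control weights as well as on the state weights. For one initial time the order $n$ is optimal, even among all linear laws (Theorem \ref{lower}).

On finite horizons the same Riccati solution also solves the constrained problem to any accuracy, by an iteration that involves only linear equations (Theorem \ref{iteration}). In discrete time, with $N$ constraints in total, $O(n^2\varepsilon^{-2}\log N)$ steps bring every violation below $\varepsilon$, whatever the system. For comparison, the standard bounds on the number of Riccati recursions grow like $\sqrt N$ for interior point methods (see \cite{RWR} for their use in control) and like $N^{1/3}$ for reweighted least squares (\cite{CKMST,EV}). Splitting methods (\cite{OSB}) reuse one factorization, but their speed depends on the system. Interior point methods remain better in terms of $\varepsilon$, and for linear programs with this band structure they can be run in nearly linear total time (\cite{DLY}). Our count leaves out the search for the strategy, which is done once per system. The factor $2n+1$ is obtained nonconstructively. In discrete time we also give a polynomial construction, with factor $O(\sqrt n\log^{3/2}N)$.

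The paper is organized as follows. Section \ref{prelim} collects notation and an estimate for integral operators. In Section \ref{game} we show that every strategy is good on average, and we deduce that some strategy is good everywhere. Section \ref{synthesis} contains the feedback laws, the iteration, and the lower bound. Discrete time is treated in the Appendix.

\section{Preliminaries}\label{prelim}

We write $|\cdot|$ for Euclidean norms. For a matrix $M$, the symbols $M^\star$, $\norm M$, and $\norm M_{HS}$ stand for its transpose, operator norm, and Hilbert--Schmidt norm. The star also denotes adjoint operators. The index $i$ always runs over $\mathcal I$, the index $j$ over $\mathcal J$, and the block indices $l,k$ over their union. The functions $A,B_i,C_j$ are continuous on $\R^+\doteq[0,\infty)$. In a datum, $d$ is locally integrable and $r$ is locally bounded and measurable. An \emph{output} of $D$ at time $t$ is any $y$ produced by \eqref{system} with $u\in L^2_{\rm loc}$. It is extended by zero to $[0,t)$.

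A \emph{signal} is a family $z=(z_l)$ of measurable functions with the same dimensions as $y$. Its \emph{peak} is $\norm z_\infty\doteq\max_l\operatorname{ess\,sup}|z_l|$. Fix a finite horizon $H>0$. A \emph{weight} is a family $w=(w_l)$ of continuous positive functions on $[0,H]$, and we set
\[
\norm w_1\doteq\int_0^H\sum_l w_l\,ds,\qquad \ps{z}{z'}_w\doteq\int_0^H\sum_l w_l\ps{z_l}{z'_l}\,ds .
\]
Operator norms, adjoints, and orthogonality refer to this scalar product. We denote by $\chi_t$ the multiplication by the indicator function of $[t,H]$.

Put $Q\doteq\sum_jw_jC_j^\star C_j$ and $S\doteq\sum_iw_i^{-1}B_iB_i^\star$, and consider
\begin{align}
-P'&=A^\star P+PA-PSP+Q,\label{riccati}\\
-\eta'&=(A-SP)^\star\eta+Pd-\textstyle\sum_jw_jC_j^\star r_j,\label{eta}\\
u_i&=-w_i^{-1}B_i^\star(P\xi+\eta).\label{law}
\end{align}
The output produced by \eqref{law} is called the \emph{closed loop output}. The next result is classical.

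\begin{proposition}[\cite{AM}]\label{LQ}
Equation \eqref{riccati} has a unique solution on $[0,H]$ with $P(H)=0$, and this solution is positive semidefinite. If $\eta(H)=0$, the closed loop output is the unique minimizer of $\norm y_w^2$ among the outputs of $D$ at time $t$. For $D=(x,0,0)$ the minimum equals $\ps{x}{P(t)x}$.
\end{proposition}

Along the closed loop, the costate $p\doteq P\xi+\eta$ satisfies
\begin{equation}\label{costate}
-p'=A^\star p+\sum_jw_jC_j^\star y_j,\qquad p(H)=0,\qquad B_i^\star p=-w_iy_i .
\end{equation}
Let $\hat y$ be an output of $(e,0,0)$ at a time $s\ge t$, with state $\hat\xi$. Integrating the derivative of $\ps p{\hat\xi}$ over $[s,H]$ gives
\begin{equation}\label{duality}
\ps{p(s)}{e}=\ps{y}{\hat y}_w .
\end{equation}

For an integral operator
\[
(Gz)_l(s)=\int_0^H\sum_kg_{lk}(s,\sigma)z_k(\sigma)\,w_k(\sigma)\,d\sigma,
\]
we denote by $|G|$ the operator with kernel $\norm{g_{lk}(s,\sigma)}$. It acts on families of scalar functions. The following lemma is a time varying version of the estimates of \cite{BoydDoyle,GCP}. Their proofs split the kernel at the time $(s+\sigma)/2$. Here the midpoint is taken with respect to a clock defined by the test functions.

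\begin{lemma}\label{kernel}
Suppose that $g_{lk}(s,\sigma)=F_l(s)Z_k(\sigma)$ for $\sigma<s$ and $g_{lk}(s,\sigma)=0$ otherwise, where $F_l$ and $Z_k$ are continuous and have $n$ columns and $n$ rows, respectively. If $\norm{\chi_\tau G(I-\chi_\tau)}\le\gamma$ for all $\tau\in(0,H)$, then $\norm{\,|G|\,}\le2n\gamma$.
\end{lemma}

\begin{proof}
Consider the Gramians
\[
X_\tau\doteq\int_\tau^H\sum_lw_lF_l^\star F_l\,ds,\qquad Y_\tau\doteq\int_0^\tau\sum_kw_kZ_kZ_k^\star\,d\sigma .
\]
The operator $\chi_\tau G(I-\chi_\tau)$ factors through $\R^n$, and its norm is $\norm{X_\tau^{1/2}Y_\tau^{1/2}}$. With negative powers understood as pseudoinverses, define the Borel functions
\[
a_l(\tau,s)\doteq\norm{F_l(s)X_\tau^{-1/2}}_{HS},\qquad b_k(\tau,\sigma)\doteq\norm{Y_\tau^{-1/2}Z_k(\sigma)}_{HS}.
\]
Then
\begin{equation}\label{traces}
\int_\tau^H\sum_lw_l(s)a_l(\tau,s)^2ds=\operatorname{rank}X_\tau\le n,\qquad\int_0^\tau\sum_kw_k(\sigma)b_k(\tau,\sigma)^2d\sigma=\operatorname{rank}Y_\tau\le n.
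\end{equation}
Let $\sigma<\tau<s$. By continuity, $F_l(s)$ vanishes on $\ker X_\tau$ and $Z_k(\sigma)^\star$ vanishes on $\ker Y_\tau$. Hence
\[
\norm{g_{lk}(s,\sigma)}\le\gamma\,a_l(\tau,s)\,b_k(\tau,\sigma).
\]

It is enough to bound $\ps{\mu}{|G|\nu}_w$ for continuous positive $\mu,\nu$ of norm one. Put
\[
\omega_\mu(s)\doteq\int_0^s\sum_lw_l\mu_l^2,\qquad\omega_\nu(s)\doteq\int_0^s\sum_lw_l\nu_l^2,\qquad\omega\doteq\omega_\mu+\omega_\nu .
\]
For $\sigma<s$ let $\tau\in(\sigma,s)$ be the solution of $\omega(\tau)=\omega_\mu(s)+\omega_\nu(\sigma)$. Since $2\mu_l\nu_ka_lb_k\le\nu_k^2a_l^2+\mu_l^2b_k^2$,
\[
\ps{\mu}{|G|\nu}_w\le\frac\gamma2\iint_{\sigma<s}\sum_lw_l(s)a_l(\tau,s)^2\,d\omega_\nu(\sigma)\,ds+\frac\gamma2\iint_{\sigma<s}\sum_kw_k(\sigma)b_k(\tau,\sigma)^2\,d\omega_\mu(s)\,d\sigma .
\]
In the first integral fix $s$ and take $\tau<s$ as the new variable, so that $d\omega_\nu(\sigma)=d\omega(\tau)$. By Fubini's theorem and \eqref{traces}, this integral is at most $n\,\omega(H)=2n$. The second one is treated in the same way, with $\sigma$ fixed.
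\end{proof}

\section{Value function and strategies of the maximizing player}\label{game}

The \emph{value function} $W(t,D)$ is the infimum of $J(y)$ over the outputs of $D$ at time $t$ with $\norm y_\infty\le1$. These outputs are called \emph{feasible}, and $W(t,D)\doteq+\infty$ if there is none. The \emph{least peak} $V(t,D)$ is the infimum of $\norm y_\infty$ over all outputs of $D$ at time $t$. We work under the following assumptions.

\begin{hypothesis}\label{H}\
\begin{enumerate}[label=(\roman*)]
\item $A,B_i,C_j,K_l$ are continuous on $\R^+$, $K_l>0$, and $\kappa\doteq\int_0^T\sum_lK_l\,ds<\infty$;
\item if $T=\infty$, then $V(t,(x,0,0))<\infty$ for all $t\ge0$ and $x\in\R^n$.
\end{enumerate}
\end{hypothesis}

Condition (ii) says that the regulator problem is feasible near the origin. No uniformity in $t$ is required.

A \emph{strategy} is a family $\alpha=(\alpha_l)$ of continuous nonnegative functions. For $T=H<\infty$, its payoff in the game defined by \eqref{marginal} is
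\begin{equation}\label{payoff}
W^\alpha(t,D)\doteq\min_y\norm y_{K+\alpha}^2-\int_t^T\sum_l\alpha_l\,ds\ \le\ W(t,D),
\end{equation}
where $y$ runs over all outputs of $D$ at time $t$.

Two cases will be treated together. They differ in the set $\cT$ of initial times:
\[
\text{(a)}\quad\cT=\{0\},\ \ c_0=2n+1;\qquad\qquad\text{(b)}\quad\cT=\R^+,\ \ c_0=(2n+1)^2 .
\]
In the rest of this section $H$ is finite, $\min\{1,T\}\le H\le T$, and $P(H)=0$, $\eta(H)=0$.

Fix a weight $w$. Let $\cB_t$ be the closed subspace of outputs of the zero datum at time $t$, and $\Pi_t$ the orthogonal projection onto it. If $y^*$ is one output of $D$ at time $t$, then the set of all such outputs is $y^*+\cB_t$. By Proposition \ref{LQ}, the closed loop output is
\begin{equation}\label{projection}
y=y^*-\Pi_ty^*.
\end{equation}
For every bounded signal $z$, the signal $\chi_tz$ is an output at time $t$ of the datum
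\[
D_z\doteq\Big(0,\,-\sum_iB_iz_i,\,-(z_j)_j\Big),
\]
as one sees by taking $u_i=z_i$ and $\xi=0$. Let $\eta_z$ solve \eqref{eta} on $[0,H]$ for this datum. Let $\xi_{t,z}$ be the closed loop state started at time $t$ and extended by zero to $[0,t]$, and put $p_{t,z}\doteq P\xi_{t,z}+\eta_z$. On $[t,H]$ we have
\begin{equation}\label{components}
(z-\Pi_tz)_i=-w_i^{-1}B_i^\star p_{t,z},\qquad(z-\Pi_tz)_j=z_j+C_j\xi_{t,z}.
\end{equation}
We define the \emph{Lebesgue functions} of $w$ by
\[
\rho_i(s)\doteq w_i(s)^{-1}\sup_{t,z}|B_i(s)^\star p_{t,z}(s)|,\qquad\rho_j(s)\doteq\sup_{t,z}|C_j(s)\xi_{t,z}(s)|,
\]
where $t\in\cT\cap[0,H]$ and $\norm z_\infty\le1$. Only the times $t\le s$ matter, since $t>s$ gives the same values as $t=s$. The functions $\rho_l$ are continuous, because the suprema are taken over bounded equicontinuous families. By \eqref{projection} and \eqref{components}, for all $t\in\cT\cap[0,H]$,
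\begin{equation}\label{lebesgue}
\norm y_\infty\le\big(1+\max_{l,s}\rho_l(s)\big)\norm{y^*}_\infty .
\end{equation}

For an arbitrary weight this maximum can be as large as one wishes (Remark \ref{remarks}). The mean of $\rho$, however, is always small.

\begin{proposition}\label{mean}
For every weight $w$,
\[
\int_0^H\sum_lw_l\rho_l\,ds\le(c_0-1)\norm w_1 .
\]
\end{proposition}

\begin{proof}
Let $E$ be the projection that keeps the components $z_i$ of a signal and annihilates the components $z_j$. For a signal $v$, let $\Theta v$ be the output of the zero datum at time $0$ under the control $u_i=-w_i^{-1}B_i^\star P\xi+v_i$. By \eqref{riccati},
\[
\sum_lw_l|(\Theta v)_l|^2+\frac d{ds}\ps\xi{P\xi}=\sum_iw_i|v_i|^2 ,
\]
so $\norm{\Theta v}_w=\norm{Ev}_w$. Thus $\Theta\chi_t$ is a partial isometry with range $\cB_t$, and $\Pi_t=\Theta\chi_t\Theta^\star$.

Let $\Phi$ be a fundamental matrix of $A-SP$. By variation of constants $\Theta=E+\Theta_1$, where $\Theta_1=\Theta_1E$ has a kernel as in Lemma \ref{kernel}, with
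\[
F_i=-w_i^{-1}B_i^\star P\Phi,\qquad F_j=C_j\Phi,\qquad Z_i=w_i^{-1}\Phi^{-1}B_i,\qquad Z_j=0 .
\]
Therefore
\begin{equation}\label{Gt}
G_t\doteq\Pi_t-E\chi_t=\Theta_1\chi_t+\chi_t\Theta_1^\star+\Theta_1\chi_t\Theta_1^\star .
\end{equation}
By \eqref{components}, $\rho_l(s)$ is the supremum of $|(G_tz)_l(s)|$ over $\norm z_\infty\le1$ and $t\in\cT\cap[0,s]$. Let $\mathbf 1$ be the scalar family identically equal to one, so that $\norm{\mathbf 1}_w^2=\norm w_1$.

In case (a) we have $\rho\le|G_0|\mathbf 1$. The integral operator $G_0$ is self-adjoint, and for $\sigma<s$ its kernel is
\[
F_l(s)\Big(Z_k(\sigma)+\Big(\int_0^\sigma\sum_iw_iZ_iZ_i^\star\Big)F_k(\sigma)^\star\Big).
\]
Moreover
\[
\chi_\tau G_0(I-\chi_\tau)=\chi_\tau\big(\Pi_0-\tfrac12I\big)(I-\chi_\tau),
\]
and $\norm{\Pi_0-\frac12I}=\frac12$ because $\Pi_0$ is an orthogonal projection. So Lemma \ref{kernel} applies, with $\gamma=\frac12$, to the part of the kernel where $\sigma<s$. The other part gives the adjoint operator. Hence $\norm{\,|G_0|\,}\le2n$ and $\ps{\mathbf 1}{\rho}_w\le2n\norm w_1$.

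In case (b), the operator $\chi_\tau\Theta_1(I-\chi_\tau)=\chi_\tau\Theta(I-\chi_\tau)$ has norm at most one, so $\norm{\,|\Theta_1|\,}\le2n$. By \eqref{Gt},
\[
\rho\le\big(|\Theta_1|+|\Theta_1|^\star+|\Theta_1||\Theta_1|^\star\big)\mathbf 1 .
\]
The operator on the right has norm at most $4n+4n^2=c_0-1$.
\end{proof}

We now let the maximizing player raise the weight where $\rho$ is large. This recalls the construction of majorants by Rubio de Francia \cite{RdF}, except that the operator changes with the weight, so that a fixed point argument is needed. Given $c>c_0$, put
\begin{equation}\label{constants}
\varepsilon_0\doteq\frac{c-c_0}2,\qquad\lambda\doteq c_0-1+\varepsilon_0,\qquad\beta\doteq\frac{2c_0}{c-c_0}\,\kappa .
\end{equation}

\begin{proposition}\label{fixed}
Assume Hypothesis \ref{H}(i) and let $c>c_0$. There is a continuous function $\vartheta:\R^+\to(0,1]$, independent of $H$, such that the equations
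\begin{equation}\label{fp}
w_i=K_i+\frac{w_i\rho_i}\lambda,\qquad w_j=\frac{K_j}{\max\{1-\rho_j/\lambda,\,\vartheta\}}
\end{equation}
have a solution $w\ge K$ on $[0,H]$, where $\rho$ denotes the Lebesgue functions of $w$. This solution satisfies $\norm{w-K}_1\le\beta$ and $\rho_l(s)\le c-1$ for all $l$ and $s$.
\end{proposition}

\begin{proof}
We first choose $\vartheta$. Let $\mathcal X$ be the family of all solutions on $\R^+$ of $\xi'=A\xi+\sum_iB_iv_i$, $\xi(0)=0$, with $|v_i|\le1+\lambda$. For each integer $m\ge1$ there is $\ell_m\in(0,\min\{1,T\}]$ such that
\begin{equation}\label{modulus}
|C_j(s)\xi(s)-C_j(s')\xi(s')|\le\varepsilon_0
\end{equation}
for all $j$, all $\xi\in\mathcal X$, and all $s,s'\in[0,m+1]$ with $|s-s'|\le\ell_m$. Take $\vartheta$ so small that
\begin{equation}\label{floor}
\ell_mK_j/\vartheta>\kappa+\beta\quad\text{on }[m-2,m+1]\cap\R^+,\qquad\text{for all $m$ and $j$.}
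\end{equation}

Denote by $\Psi(w)$ the right-hand side of \eqref{fp}. Let $w\ge K$ be a weight with $w_j\le K_j/\vartheta$ for all $j$, and let $\norm z_\infty\le1$. Comparison with the zero control shows that the closed loop output $y$ of $D_z$ satisfies $\norm y_w\le M_1$, with $M_1$ independent of $t$, $z$, and $w$. We apply \eqref{duality} with $\hat y$ also generated by the zero control, and we find a constant $M_2$, independent of $w$, such that $w_i\rho_i\le M_2$. Hence $\Psi$ maps the closed bounded convex set
\[
\mathcal W\doteq\{w\text{ continuous on }[0,H]\,:\,K_i\le w_i\le K_i+M_2/\lambda,\ \ K_j\le w_j\le K_j/\vartheta\}
\]
into itself. For $w\in\mathcal W$ the matrices $P$ are uniformly bounded, again by comparison with the zero control. By Gronwall's lemma, $P$, $\eta_z$, and $\xi_{t,z}$ are bounded and Lipschitz continuous in $(s,w)$, uniformly in $(t,z)$. So $\Psi$ is continuous and $\Psi(\mathcal W)$ is equicontinuous. Schauder's theorem provides a fixed point $w$.

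Both equations in \eqref{fp} imply $w_l-K_l\le w_l\rho_l/\lambda$. By Proposition \ref{mean},
\[
\norm{w-K}_1\le\frac{c_0-1}\lambda\big(\kappa+\norm{w-K}_1\big),
\]
and therefore $\norm{w-K}_1\le(c_0-1)\kappa/\varepsilon_0\le\beta$.

Since $K_i>0$, the first equation in \eqref{fp} gives $\rho_i<\lambda$. On $[t,H]$ the state $\xi_{t,z}$ is driven by $v_i=u_i-z_i$ with $|u_i|\le\rho_i$, so it is the restriction of an element of $\mathcal X$. By \eqref{modulus}, $|\rho_j(s)-\rho_j(s')|\le\varepsilon_0$ whenever $s,s'\le\min\{m+1,H\}$ and $|s-s'|\le\ell_m$. Suppose that $\rho_j(s)\ge\lambda+\varepsilon_0$ for some $s\in[m-1,m]$. Then $\rho_j\ge\lambda$, and so $w_j=K_j/\vartheta$, on a subinterval of $[0,H]$ of length $\ell_m$ containing $s$. By \eqref{floor} this contradicts $\norm w_1\le\kappa+\beta$. Thus $\rho_j<\lambda+\varepsilon_0=c-1$.
\end{proof}

\section{Feedback synthesis}\label{synthesis}

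We can now state the main result. The sets $\cT$ and the constants $c_0$ are those of cases (a) and (b), and $\beta$ is given by \eqref{constants}.

\begin{theorem}\label{main}
Assume Hypothesis \ref{H} and let $c>c_0$. There exist a strategy $\alpha$ with $\int_0^T\sum_l\alpha_l\le\beta$ and a positive semidefinite solution $P$ on $[0,T)$ of the Riccati equation \eqref{riccati}, with $w=K+\alpha$, having the following property. For every $t\in\cT\cap[0,T)$ and every datum $D$ with $V(t,D)<\infty$ there is a solution $\eta$ of \eqref{eta}, depending linearly on $D$, such that the output $y$ of the feedback law \eqref{law} satisfies
\begin{equation}\label{estimates}
\norm y_\infty\le c\,\norm{y^*}_\infty,\qquad J(y)\le J(y^*)+\beta\norm{y^*}_\infty^2
\end{equation}
for all outputs $y^*$ of $D$ at time $t$. If $T<\infty$, then $P(T)=0$ and $\eta(T)=0$. If $T=\infty$ and $d,r$ vanish on a half-line, then so does $\eta$.
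\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $t\in\cT\cap[0,T)$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $W(t,cD)<\infty$, then the closed loop output of $D$ is feasible.
\item If $T<\infty$ and $W(t,D)<\infty$, then
\[
c^2\,W(t,D/c)-\beta\le W^\alpha(t,D)\le W(t,D).
\]
\end{enumerate}
\end{corollary}

Here $c^2W(t,D/c)$ is the value of the problem whose constraints are dilated by $c$.

Next we reduce the factor $c$ without solving any other Riccati equation. Let $T=H<\infty$, and take $w$ and $c$ from case (a). By a \emph{sweep} we mean one backward integration of \eqref{eta} followed by one forward integration of the closed loop. One sweep gives the closed loop output $y^0$ of $D$. Likewise, one sweep with the datum $D_z$ gives $\cM z\doteq z-\Pi_0z$. Fix $q\ge2$ and a weight $\mu$ with $\norm\mu_1=1$, and put $\norm z_{q,\mu}^q\doteq\int_0^T\sum_l\mu_l|z_l|^q$. Starting from $e^0=0$, define for $m\ge0$
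\begin{equation}\label{scheme}
\begin{cases}
g^m_l\doteq w_l^{-1}\mu_l\,|e_l^m|^{q-2}e^m_l,\\[2pt]
v^{m+1}\doteq\operatorname{argmin}\{J(v)\,:\,\norm v_\infty\le1,\ \ps{\cM g^m}{v-y^0}_w\le0\},\\[2pt]
e^{m+1}\doteq e^m+\cM v^{m+1}-y^0 .
\end{cases}
\end{equation}
Each step takes two sweeps. The minimization runs over signals and involves no dynamics. Its solution is the pointwise projection of $-\theta w_lK_l^{-1}(\cM g^m)_l$ onto the unit ball, where $\theta\in[0,\infty]$ is the least scalar for which the linear inequality holds, the value $\infty$ being understood as a limit. The scheme combines constraint aggregation (\cite{EKR}) with the use of a uniformly bounded projection as a preconditioner, as in \cite{KLOS,Sherman}.

\begin{theorem}\label{iteration}
Assume Hypothesis \ref{H}, $T<\infty$, and $W(0,D)<\infty$. For $m\ge1$ put $z^m\doteq(v^1+\dots+v^m)/m$ and $y^m\doteq z^m-e^m/m$. Then $y^m$ is an output of $D$ at time $0$, and
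\begin{equation}\label{rate}
\norm{z^m}_\infty\le1,\qquad J(z^m)\le W(0,D),\qquad\norm{y^m-z^m}_{q,\mu}\le2c\sqrt{(q-1)/m}.
\end{equation}
In particular, let $\varepsilon,\delta\in(0,1)$, $\mu=K/\kappa$, and $q=\max\{2,\log(1/\delta)\}$. If $m\ge30\,c^2q/\varepsilon^2$, then
\[
\sqrt{J(y^m)}\le\sqrt{W(0,D)}+\varepsilon\sqrt\kappa,\qquad\sum_l\int_{\{|y_l^m|>1+\varepsilon\}}K_l\,ds\le\delta\kappa .
\]
\end{theorem}

\begin{remark}\label{remarks}\
\begin{enumerate}[label=(\roman*)]
\item The choice of the strategy matters even for $n=1$. Take $T=2$, $A=0$, and one scalar control, with $B\ge0$ supported in $[0,1]$. Take $C=M\psi$, with $\psi\ne0$ supported in $[1,2]$, and $D=(0,0,C\int_0^1B)$. The control $u\equiv1$ has peak one. For $w\equiv1$ and $M\to\infty$, the closed loop control tends to $B\int B/\int B^2$. Its peak is arbitrarily large if $B$ is a fixed bump plus a tall spike of unit $L^2$ norm.
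\item The dynamics $\xi'=\nabla h(\xi)^{-1}(Ah(\xi)+Bu)$ of \cite{BD} become linear in the variable $h(\xi)$. Suppose that the constraint set $\Omega$ is such that $h(\Omega)$ is a convex body symmetric about the origin, and that the control is confined to a ball. Then $h(\Omega)$ can be approximated by symmetric polytopes within any factor greater than one. Since $c_0$ does not depend on the number of faces, the peak estimate in \eqref{estimates} holds with the gauge of $h(\Omega)$, for every $c>c_0$.
\item When $T=\infty$, we do not claim that $P$ is the minimal solution of \eqref{riccati}. If $d$ and $r$ do not eventually vanish, $\eta$ is selected among the solutions of \eqref{eta} by a limit of finite horizon problems.
\end{enumerate}
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T<\infty$. Apply Proposition \ref{fixed} with $H=T$ and put $\alpha\doteq w-K$. The first estimate in \eqref{estimates} follows from \eqref{lebesgue}. The second one follows from
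\begin{equation}\label{energy}
J(y)\le\norm y_w^2\le\norm{y^*}_w^2\le J(y^*)+\beta\norm{y^*}_\infty^2 .
\end{equation}

Let now $T=\infty$. For each integer $H\ge1$ let $w^H$ be given by Proposition \ref{fixed}, and let $P^H$ be its Riccati solution. Fix $s_0\ge0$. By Hypothesis \ref{H}(ii) and linearity, there is a constant $M$ such that every datum $(e,0,0)$ has an output at time $s_0$ with peak at most $M|e|$. Let $H>s_0$. Consider a datum at a time $t\le s_0$ that has a bounded output $y^*$, and let $p$ be its closed loop costate on $[t,H]$. From Proposition \ref{LQ}, \eqref{duality}, and $\norm{w^H}_1\le\kappa+\beta$ we get
\begin{equation}\label{apriori}
\norm{P^H(s_0)}\le(\kappa+\beta)M^2,\qquad|p(s_0)|\le(\kappa+\beta)M\norm{y^*}_\infty .
\end{equation}

We claim that $w^H$ and $P^H$ are bounded and equicontinuous on $[0,s_0]$. All the bounds below are uniform in $H$, $t\in\cT$, and $\norm z_\infty\le1$. We have $K_j\le w_j^H\le K_j/\vartheta$. So $P^H$ is bounded on $[0,s_0]$, by \eqref{apriori} and comparison with the zero control up to time $s_0$. The states $\xi_{t,z}$ are bounded there, since they come from the family $\mathcal X$. By \eqref{costate} and \eqref{apriori}, $p_{t,z}$ is bounded on $[t,s_0]$. Hence $\eta_z=p_{0,z}-P^H\xi_{0,z}$ is bounded, and so is $w_i^H\ge K_i$, by \eqref{fp}. The differential equations now bound the derivatives of $P^H$, $\eta_z$, and $\xi_{t,z}$. Thus the functions $w_i^H\rho_i$ and $\rho_j$ are equicontinuous, and the claim follows from \eqref{fp}.

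By the Ascoli--Arzel\`a theorem, along a subsequence $w^H\to w$ and $P^H\to P$ locally uniformly. The limit $P$ is a positive semidefinite solution of \eqref{riccati}. By Fatou's lemma, $\alpha\doteq w-K$ has integral at most $\beta$. Fix a free ultrafilter on this subsequence.

Let $t\in\cT$ and $V(t,D)<\infty$. Denote by $\eta^H$ and $y^H$ the solution of \eqref{eta} and the closed loop output on $[t,H]$. The vectors $\eta^H(t)$ are linear in $D$, and they are bounded in $H$ by \eqref{apriori} with $s_0=t$. Let $\eta(t)$ be their limit along the ultrafilter, and extend it by solving \eqref{eta}. Then $\eta$ is linear in $D$. By continuous dependence, $\eta^H\to\eta$ and $y^H\to y$ locally uniformly along the ultrafilter. The estimates \eqref{estimates} hold for $y^H$ on $[t,H]$. They pass to the limit on every bounded interval, and so they hold on $[t,\infty)$. Finally, if $d$ and $r$ vanish on $[s,\infty)$, then every $\eta^H$ vanishes on $[s,H]$, and hence $\eta$ vanishes on $[s,\infty)$.
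\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $W(t,cD)<\infty$, then $D$ has an output with peak at most $1/c$, and (i) follows from \eqref{estimates}. If $W(t,D)<\infty$ and $y$ is the closed loop output of $D$, then $y/c$ is feasible for $D/c$. So $W^\alpha(t,D)\ge J(y)-\beta\ge c^2W(t,D/c)-\beta$. The other inequality is \eqref{payoff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iteration}]
The operator $\cM$ is an orthogonal projection, and $\norm{\cM z}_\infty\le c\norm z_\infty$ by Theorem \ref{main}. By \eqref{projection}, a signal $z$ is an output of $D$ if and only if $\cM z=y^0$. Every feasible output $y^*$ is therefore admissible in the minimization in \eqref{scheme}. So $v^{m+1}$ is well defined and $J(v^{m+1})\le W(0,D)$. The first two assertions in \eqref{rate} follow by convexity. Since $\cM e^m=e^m=m(\cM z^m-y^0)$, we have $\cM y^m=y^0$, and $y^m$ is an output of $D$.

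Put $f\doteq\cM v^{m+1}-y^0=\cM(v^{m+1}-y^*)$, so that $\norm f_{q,\mu}\le\norm f_\infty\le2c$. Consider $\psi(\theta)\doteq\norm{e^m+\theta f}_{q,\mu}^q$. We have
\[
\psi'(0)=q\ps{g^m}f_w=q\ps{\cM g^m}{v^{m+1}-y^0}_w\le0 .
\]
H\"older's inequality gives $\psi''\le q(q-1)\psi^{1-2/q}\norm f_{q,\mu}^2$. If $\psi$ has no zero, it follows that $(\psi^{2/q})''\le2(q-1)\norm f_{q,\mu}^2$. If $\psi$ has a zero, then $e^m$ is a multiple of $f$, and the same inequality is evident. Hence
\[
\norm{e^{m+1}}_{q,\mu}^2\le\norm{e^m}_{q,\mu}^2+4c^2(q-1),
\]
which proves \eqref{rate}.

For $m\ge30c^2q/\varepsilon^2$ we get $\norm{y^m-z^m}_{q,\mu}\le\varepsilon/\mathrm e$, because $4\mathrm e^2<30$. With $\mu=K/\kappa$ we have $\sqrt{J(\cdot)}=\sqrt\kappa\,\norm\cdot_{2,\mu}\le\sqrt\kappa\,\norm\cdot_{q,\mu}$. The last two estimates now follow from the triangle inequality and from Markov's inequality.
\end{proof}

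\subsection{A lower bound}

We show that the constant $2n+1$ cannot be replaced by a number smaller than $n$, even if the Riccati law is replaced by an arbitrary linear map, causal or not. We do not determine the best constant between these two values.

\begin{theorem}\label{lower}
Let $T=\infty$, $n\ge1$, and $0<c<n$. There is an exponentially stable time invariant system with $n$ states, one scalar control, and one scalar tracking error, with the following property. No linear map $r\mapsto u$, defined on the bounded continuous references, produces from $x=0$ and $d=0$ an output with $\norm y_\infty\le c\,V(0,(0,0,r))$ for all $r$.
\end{theorem}

\begin{proof}
The trigonometric polynomial $\varphi(s)\doteq1-2\cos^{2L}(s/2)$ has degree $L$ and satisfies $|\varphi|\le1$ and $\varphi(0)=-1$. Its mean $\bar\varphi$ tends to $1$ as $L\to\infty$. Fix $L$ with $\sum_{k=1}^n\bar\varphi^{\,k}>c$. In what follows $M$ is large, and the implied constants depend only on $n$ and $L$. Consider the system
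\[
\xi_k'=a_k(u-\xi_k),\qquad a_k\doteq M^{4k-2}\qquad(k=1,\dots,n),
\]
with zero initial state and output $y=(u,\,M\mathcal Gu-r)$, where $\mathcal Gu\doteq\sum_k(-1)^{n-k}\xi_k$. Put
\[
g(\omega)\doteq\sum_k(-1)^{n-k}\frac{a_k}{\mathrm i\omega+a_k},\qquad f(s)\doteq\prod_{k=1}^n\varphi(M^{4k}s)=\sum_\nu f_\nu\,\mathrm e^{\mathrm i\omega_\nu s}.
\]
Here $\nu\in\{-L,\dots,L\}^n$, $\omega_\nu=\sum_k\nu_kM^{4k}$, and $f_\nu$ is the product of the Fourier coefficients of $\varphi$ of orders $\nu_1,\dots,\nu_n$.

Let $k(\nu)$ be the last index $k$ with $\nu_k\ne0$, and let $k(0)\doteq0$. The quotient $a_k/(\mathrm i\omega_\nu+a_k)$ is $1+O(M^{-2})$ for $k>k(\nu)$, and it is $O(M^{-2})$ otherwise. So
\[
g(\omega_\nu)=\epsilon_\nu+O(M^{-2}),\qquad\epsilon_\nu\doteq\sum_{k>k(\nu)}(-1)^{n-k}\in\{0,1\}.
\]
Since $\sum_{k(\nu)<k}f_\nu=\varphi(0)^{k-1}\bar\varphi^{\,n-k+1}$, we have
\begin{equation}\label{large}
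\Big|\sum_\nu f_\nu\epsilon_\nu\Big|=\sum_{k=1}^n\bar\varphi^{\,k}>c .
\end{equation}

Suppose that a linear map $\mathcal S$ as in the statement exists, and extend it complex linearly. Put $\zeta(s)\doteq\min\{1,s\}$, $r_\nu\doteq M\mathcal G(\zeta\,\mathrm e^{\mathrm i\omega_\nu\cdot})$, and $u_\nu\doteq\mathcal Sr_\nu$. The real and imaginary parts of $r_\nu$ have least peak at most one. Hence $|u_\nu|\le2c$ and $|M\mathcal Gu_\nu-r_\nu|\le2c$. Along a suitable sequence $H\to\infty$, the limits
\[
s_\nu\doteq\lim\frac1H\int_0^H\mathrm e^{-\mathrm i\omega_\nu s}u_\nu(s)\,ds
\]
exist for all $\nu$. We claim that $s_\nu=\epsilon_\nu+O(M^{-1})$.

Multiply the state equations by $\mathrm e^{-\mathrm i\omega_\nu s}$ and integrate. This shows that the corresponding limit for $M\mathcal Gu_\nu-r_\nu$ equals $Mg(\omega_\nu)(s_\nu-1)$. Its modulus is at most $2c$, which proves the claim when $\epsilon_\nu=1$. On the other hand, an integration by parts gives
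\[
|r_\nu-Mg(\omega_\nu)\,\zeta\,\mathrm e^{\mathrm i\omega_\nu\cdot}|\le M\sum_ka_k^{-1}=O(M^{-1}).
\]
So $r_\nu=O(M^{-1})$ when $\epsilon_\nu=0$. The zero control shows that $V(0,(0,0,r))\le\sup|r|$. Thus $u_\nu=O(M^{-1})$ in this case, and the claim is proved.

For $\theta\in\R$, the real reference $\sum_\nu f_\nu\mathrm e^{-\mathrm i\omega_\nu\theta}r_\nu$ is tracked exactly by the control $\zeta f(\cdot-\theta)$, whose modulus is at most one. Therefore
\[
\Big|\sum_\nu f_\nu\,\mathrm e^{-\mathrm i\omega_\nu\theta}u_\nu(s)\Big|\le c .
\]
For a.e. $s$ this holds for all rational $\theta$, and so for all $\theta$. Taking $\theta=s$ and averaging, we obtain $|\sum_\nu f_\nu s_\nu|\le c$. For large $M$ this contradicts the claim and \eqref{large}.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

We treat the discrete time system
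\[
\xi(s+1)=A(s)\xi(s)+\sum_iB_i(s)u_i(s)+d(s)\quad(s=0,\dots,H-1),\qquad\xi(0)=x,
\]
with arbitrary matrices. For each $s$ in turn, list first the blocks $u_i(s)$ and then the blocks $C_j(s+1)\xi(s+1)-r_j(s+1)$. Call the resulting list $y_1,\dots,y_N$, and assume $N\ge2$. Weights and costs are now positive vectors in $\R^N$, and integrals become sums. Let $\cB$ be the space of outputs of the zero datum, and $\Pi$ the orthogonal projection onto $\cB$ for a weight $w$. As before, $\cM\doteq I-\Pi$ sends any output of a datum to its closed loop output. After one Riccati recursion, $\cM$ is applied by one sweep. Let $\norm\cM_\infty$ be its norm with respect to the peak, and put $L\doteq\lceil\log_2N\rceil$.

\begin{theorem}\label{discrete}\
\begin{enumerate}[label=\rm(\roman*)]
\item For every $c>2n+1$ there is a weight with $\norm\cM_\infty\le c$.
\item A weight with $\norm\cM_\infty\le1+L\sqrt{3n\log4N}$ is obtained from $w\equiv1$ by fewer than $N$ doublings of single entries. Each entry to be doubled is found by polynomially many arithmetic operations.
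\item Let $\norm\cM_\infty\le c$ and $W(0,D)<\infty$. Run \eqref{scheme} with $\mu\equiv1/N$ and $q=\max\{2,\log N\}$. If $m\ge30c^2q/\varepsilon^2$, then $y^m$ is an output of $D$ with $\norm{y^m}_\infty\le1+\varepsilon$ and $\sqrt{J(y^m)}\le\sqrt{W(0,D)}+\varepsilon\sqrt\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau\in\{1,\dots,N-1\}$ let $\chi_\tau$ keep the blocks $l>\tau$. Let $\cB_\tau^+$ and $\cB_\tau^-$ consist of the elements of $\cB$ supported in $\{l>\tau\}$ and in $\{l\le\tau\}$, respectively. Suppose that block $\tau$ is listed at step $s$. To $y\in\cB$ associate the vector $A(s)\xi(s)+\sum B_i(s)u_i(s)\in\R^n$, where the sum contains the controls of step $s$ listed up to position $\tau$. If this vector vanishes, then $\chi_\tau y\in\cB$. So the orthogonal complement $\cR_\tau^+$ of $\cB_\tau^+$ in $\chi_\tau\cB$ has dimension at most $n$. The same holds for the orthogonal complement $\cR_\tau^-$ of $\cB^-_\tau$ in $(I-\chi_\tau)\cB$.

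Put $a_{\tau l}^2\doteq\sum_f|f_l|^2$, where $f$ runs over an orthonormal basis of $\cR_\tau\doteq\cR_\tau^-\oplus\cR_\tau^+$. Then
\begin{equation}\label{lev}
\sum_{l>\tau}w_la_{\tau l}^2\le n,\qquad\sum_{l\le\tau}w_la_{\tau l}^2\le n,\qquad|f_l|\le a_{\tau l}\norm f_w\quad(f\in\cR_\tau).
\end{equation}
The operator $\chi_\tau\Pi(I-\chi_\tau)$ has norm at most $\frac12$. Its range lies in $\chi_\tau\cB$ and is orthogonal to $\cB_\tau^+$, so it lies in $\cR_\tau^+$. Likewise the range of its adjoint lies in $\cR_\tau^-$. Writing $(\Pi z)_l=\sum_kg_{lk}z_kw_k$, we deduce
\begin{equation}\label{entries}
\norm{g_{lk}}=\norm{g_{kl}}\le\tfrac12a_{\tau l}a_{\tau k}\le\tfrac14(a_{\tau l}^2+a_{\tau k}^2)\qquad(k\le\tau<l).
\end{equation}

(i) Divide $[0,\norm w_1]$ into consecutive cells of lengths $w_1,\dots,w_N$. Let $\sigma$ lie in cell $k$ and $s$ in cell $l>k$. The midpoint $(s+\sigma)/2$ lies between the centres of these two cells. Hence it lies between the centres of cells $\tau$ and $\tau+1$, for some $k\le\tau<l$ which, outside a null set, depends only on the midpoint. Integrate \eqref{entries} over $(s,\sigma)$ with this $\tau$. In the first term replace the variable $\sigma$ by the midpoint, and in the second term replace $s$. By \eqref{lev} each term contributes at most $\frac n2\norm w_1$. Thus $\sum_{k<l}w_lw_k\norm{g_{lk}}\le n\norm w_1$.

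It follows that the numbers $\rho_l\doteq\sum_{k\ne l}\norm{g_{lk}}w_k$, which are continuous in $w$, satisfy $\sum_lw_l\rho_l\le2n\norm w_1$. Let $\lambda\doteq c-1>2n$. The map $w\mapsto(K_l+w_l\rho_l/\lambda)_l$ sends the simplex
\[
\{w\ge K\,:\,\norm w_1\le\kappa\lambda/(\lambda-2n)\}
\]
into itself. By Brouwer's theorem it has a fixed point, and at this point $\rho_l<\lambda$ for all $l$. The diagonal blocks of $\cM$ have norm at most one, so $\norm\cM_\infty\le1+\lambda=c$.

(ii) Halve $\{1,\dots,N\}$ repeatedly. Let $U$ run over the resulting intervals with more than one element, and let $\tau(U)$ be the position at which $U$ is split. Each $l$ belongs to at most $L$ of these intervals. Put
\[
w(U)\doteq\sum_{k\in U}w_k,\qquad\gamma_l\doteq\sum_{U\ni l}w(U)\,a_{\tau(U)l}^2 .
\]
The halves of the intervals $U\ni l$ that do not contain $l$ form a partition of the indices $k\ne l$. Split a signal $z$ with $\norm z_\infty\le1$ accordingly. By \eqref{lev} and the properties of $\chi_\tau\Pi(I-\chi_\tau)$ noted above,
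\begin{equation}\label{dyadic}
|(\cM z)_l|\le1+\frac12\sum_{U\ni l}a_{\tau(U)l}\sqrt{w(U)}\le1+\frac12\sqrt{L\gamma_l}.
\end{equation}
The rule is the following: as long as some $\gamma_l$ exceeds $\lambda\doteq12nL\log4N$, double one such $w_l$. The numbers $w_la_{\tau l}^2$ are traces of diagonal blocks of orthogonal projections, so they are computed by linear algebra. When the rule stops, \eqref{dyadic} gives the stated bound.

To count the steps we use an energy argument in the spirit of \cite{CKMST,EV}. The form $\norm\cdot_w^2$ induces a quadratic form on the quotient of $(I-\chi_\tau)\cB\oplus\chi_\tau\cB$ by $\cB_\tau^-\oplus\cB_\tau^+$. This space does not depend on $w$ and has dimension at most $2n$. Let $\Delta_\tau$ be the logarithm of the determinant of the induced form, normalized to vanish for $w\equiv1$. It is nondecreasing in $w$, and $\Delta_\tau\le2n\log\norm w_1$ for $w\ge1$.

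Let $w'$ be obtained by doubling $w_l$. For $f\in\cR_\tau$ and $f'\in\cB_\tau^-\oplus\cB_\tau^+$,
\[
\norm{f+f'}_{w'}^2=\norm f_w^2+\norm{f'}_w^2+w_l|f_l+f'_l|^2\ge\norm f_w^2+\tfrac12w_l|f_l|^2 .
\]
On $\cR_\tau$ the form $w_l|f_l|^2$ has eigenvalues in $[0,1]$ and trace $w_la_{\tau l}^2$. Since $\log(1+\theta/2)\ge\theta/3$ on $[0,1]$, the doubling raises $\Delta_\tau$ by an amount $\delta_\tau\ge w_la_{\tau l}^2/3$. As $\gamma_l>\lambda$, the total weight $\norm w_1$ increases by
\[
w_l<\frac3\lambda\sum_Uw(U)\,\delta_{\tau(U)} .
\]
We sum over the steps and use that the weights only increase. After any positive number of steps,
\[
\norm w_1-N<\frac3\lambda\sum_Uw(U)\,\Delta_{\tau(U)}\le\frac{6nL\log\norm w_1}\lambda\,\norm w_1 .
\]
At the first step with $\norm w_1\ge2N$ we would have $\norm w_1<4N$, and this inequality would give $\norm w_1<2N$. So $\norm w_1$ stays below $2N$. Each doubling adds at least one to it, and there are fewer than $N$ doublings.

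(iii) The proof of \eqref{rate} uses only that $\cM$ is an orthogonal projection with kernel $\cB$ and that $\norm\cM_\infty\le c$. It applies without change. Hence $\norm{y^m-z^m}_\infty\le N^{1/q}\norm{y^m-z^m}_{q,\mu}\le\varepsilon$, and both estimates follow.
\end{proof}

\end{document}
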